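# Perceptron Lists and Trees: The Sharp Size for Almost All Boolean Functions via Transport-Guided Peeling

Claude

*Autonomous unpublished manuscript*

## Abstract

A perceptron decision tree classifies an input through a sequence of linear threshold tests. A perceptron decision list is the special case in which each test either outputs a label or passes the input on. For a random Boolean function of $n$ variables, the standard bounds on the size of either model are $\Omega(2^n/n^2)$ and $O(2^n/n)$. We close this gap and determine the leading constant: for almost every function, the smallest list and the smallest tree both have size
$$(1+o(1))\,\frac{2^n}{n\log_2 n}.$$
If a fraction $\delta<1/2$ of the inputs may be misclassified, the size is multiplied by $1-H(\delta)$, where $H$ is the binary entropy.

The lower bound counts trees through the Chow parameters of their leaves. The main work is the upper bound, which proceeds in five phases. It arranges for a single linear test to evaluate many Knothe–Rosenblatt transport maps at once, and then shows that a labeling planted for such tests is about as costly as a uniformly random one.

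## 1 Introduction

Constructive learning algorithms grow a classifier one perceptron at a time until the data are fitted. Random Boolean functions have long been a benchmark for these algorithms, because they measure how many arbitrary labels each perceptron can absorb [16, 18]. We determine the optimal value of this benchmark.

**Perceptron Trees and Lists.** A *tree* is a binary tree with tests $\langle w,x\rangle\ge b$ at its internal nodes and labels in $\{0,1\}$ at its leaves. The weights are arbitrary reals, and the size is the number of leaves. A *list* of size $k$ is a sequence of $k$ *rules*, each consisting of such a test and a label, with the last test always true. It outputs the label of the first rule whose test holds. A list of size $k$ is a tree of size $k$.

For $f:\{0,1\}^n\to\{0,1\}$, let $\mathrm{Tree}_\delta(f)$ and $\mathrm{List}_\delta(f)$ be the least sizes needed to agree with $f$ on all but at most $\delta2^n$ inputs. Logarithms are to base 2.

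**The Gap.** There are $2^{O(n^2)}$ threshold functions, so almost every $f$ needs size $\Omega(2^n/n^2)$. Partitioning the cube into Hamming balls of radius one gives size $O(2^n/n)$. To our knowledge these were the best bounds for both models. Neither has the right order.

**Theorem 1 (Sharp Size).** *Fix $\delta\in[0,1/2)$ and $\eta>0$. For all large $n$, a uniformly random $f$ satisfies*
$$(1-H(\delta)-\eta)\frac{2^n}{n\log n}\le \mathrm{Tree}_\delta(f)\le\mathrm{List}_\delta(f)\le(1-H(\delta)+\eta)\frac{2^n}{n\log n}$$
*with probability at least $1-\exp(-2^n/n^4)$.*

**Why $n\log n$?** The partition made by a tree is determined by the size and coordinate sums of each leaf. A leaf with $m$ points therefore carries at most about $n\log m$ bits. It must account for $m$ random labels, which forces $m\lesssim n\log n$.

**Why Is the Bound Hard to Attain?** Nearly every rule must cut off about $n\log n$ points and be chosen with nearly $n\log n$ bits of freedom. Cuts of the full cube cannot do this: for a random $f$, no halfspace containing $5n$ points is monochromatic (Proposition 7). The list must first shape the set of unclassified points so that it has many small cuts, and must maintain such a shape until almost no points remain.

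**Contributions.**

1. **Optimal lists.** We construct lists that attain the upper bound of Theorem 1 (Sections 4–6).
2. **A matching bound for all trees.** Branching gives no first-order saving (Section 7).
3. **Consequences for capacity.** On Boolean inputs, trees of size $k$ have VC dimension at most $(1+o(1))nk\log n$, however large $k$ is. Unions and intersections of halfspaces are asymptotically less efficient than lists (Section 8).

## 2 Related Work

### 2.1 Lists and Trees with Linear Tests

Lists of perceptrons arise in the sequential learning algorithm of Marchand, Golea and Ruján [16], and trees in the neural trees of Sirat and Nadal [18]. Gröger and Turán [11] and Turán and Vatan [19] studied these models in Boolean complexity and proved lower bounds for explicit functions; see also [5]. Anthony [2] gave generalization bounds for lists. Related questions about nearest-neighbour representations are studied in [3, 10, 12].

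### 2.2 Counting Threshold Models

Chow [6] showed that a threshold function is determined by its Fourier coefficients of degree at most one. Kane and Williams [13, Theorem 2.3 and Corollary 2.1] use this argument to count depth-two threshold circuits, reproving a bound of Roychowdhury, Siu and Orlitsky. They obtain $\Omega(2^n/n^2)$ for random functions. Our lower bound applies Chow's argument to the leaves of a tree and uses the fact that most leaves are small.

### 2.3 Synthesis, Transport and Planting

Partitioning into Hamming spheres, and grouping rows of a truth table that have equal patterns, are ideas from Lupanov's synthesis methods [15]. The triangular transport map is due to Knothe [14] and Rosenblatt [17]. Carlier, Galichon and Santambrogio [4] showed that it is a limit of optimal transport maps with widely separated coordinate weights. Proposition 3 is a finite, quantitative version of that idea. Comparing a planted distribution with a uniform one is a standard method for random constraint problems [1].

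**Our Contribution.** We realize transport potentials as the boundary of the set of unclassified points. We then make different parts of the cube reveal different information about one weight vector.

## 3 Preliminaries

### 3.1 Faces and Peeling

For $X\subseteq\{0,1\}^n$, let $\mathrm{len}(f,X)$ be the least size of a list that agrees with $f$ on $X$, with $\mathrm{len}(f,\emptyset)=0$. It is monotone in $X$. A *face* of $X$ is the set of maximizers in $X$ of an affine function. Every single point of $X$ is a face.

**Proposition 1 (Peeling).**

1. *If $F$ is a face of $X$, then $\mathrm{len}(f,X)\le\mathrm{len}(f,F)+\mathrm{len}(f,X\setminus F)$.*
2. *Changing one value of $f$ changes $\mathrm{len}(f,X)$ and $\mathrm{List}_\delta(f)$ by at most one.*
3. *Every $f$ satisfies $\mathrm{len}(f,\{0,1\}^n)\le6\cdot2^n/n$.*

*Proof.* For (1), take an affine function that vanishes on $F$ and is negative on $X\setminus F$. Add a large multiple of it to each test of a list for $F$. The tests are unchanged on $F$ and fail on $X\setminus F$. Now append a list for $X\setminus F$.

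For (2), prepend a rule that captures only the changed point.

For (3), choose $p=2^a-1\in[n/2,n]$ and treat each setting of the other $n-p$ variables separately, using (1). The radius-one balls around the Hamming code partition $\{0,1\}^p$. Remove their centers first, with one rule each. Each sphere is then a face of what remains. It is affinely independent, so two rules suffice for it. The total is $3\cdot2^n/(p+1)$. ∎

### 3.2 Codes and Concentration

We use the following published facts.

- **Covering codes [7].** For fixed $\delta\in[0,1/2)$ and $s\to\infty$, there is a linear code $\mathcal C\subseteq\mathbb F_2^s$ with covering radius at most $\delta s$ and $\log|\mathcal C|\le(1-H(\delta)+o(1))s$.
- **Bounded differences [8].** Suppose $G$ is a function of $r$ independent variables and changes by at most $c$ when one variable changes. Then $\operatorname{Var}G\le rc^2$, and each tail of $G-\mathbb EG$ beyond $t$ has probability at most $\exp(-2t^2/(rc^2))$.
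- **Chernoff's bound [8].** A binomial variable with mean at least $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$.

## 4 Method: Transport-Guided Peeling

Phase 1 partitions a cube into level sets. Phase 2 lets one weight vector select a uniform point in every level set. Phase 3 shows that these selections have large joint entropy. Phase 4 turns them into faces, and Phase 5 builds the list.

> **Parameter Convention.** Fix $\delta$ and $\varepsilon\in(0,1/10)$, and let $n$ be large.
>
> - $A$ and $m$ are the largest integers of the form $2^a-1$ not exceeding $n^{1-\varepsilon}$ and $\sqrt n$, respectively.
> - $A_0=\lfloor n^{1-2\varepsilon}\rfloor$, and $K$ is the largest power of two not exceeding $n^{1-4\varepsilon}$.
> - $\Delta=\lceil\sqrt{\log n}\rceil$, $\ d=\lceil\log\log n\rceil$, $\ g=2^d-1$, and $B=g\Delta+gd+2\log K$.
> - $J=\lfloor(n-A-m-\sqrt n)/B\rfloor$, $\ N=BJ$, and $Z=2^{n-A-m-N}\ge2^{\sqrt n}$.
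> - $s=\big\lfloor(1-7\varepsilon)\,n\log n\,/\,\big(A_0(1-H(\delta))\big)\big\rfloor=\Theta(n^{2\varepsilon}\log n)$.

Thus $\log n\le B=O(\log^{3/2}n)$, $J=n^{1-o(1)}$ and $Jg\Delta=(1-o(1))n$. Fix a covering code $\mathcal C\subseteq\mathbb F_2^s$ as above and put $Q=|\mathcal C|$. Then
$$A_0\log Q\le(1-6\varepsilon)\,n\log n.\tag{1}$$

### 4.1 Phase 1: Levels and Probes

Read a *block* of $B$ bits as the binary expansions, most significant digit first, of integers
$$S_1,\dots,S_g\in[0,2^\Delta),\qquad r_1,\dots,r_g\in[0,g],\qquad\alpha,\beta\in[0,K).$$
The first $g\Delta$ bits, which encode the $S_j$, are the *data coordinates*. A *block level* is a nonempty fiber of the linear map
$$\Big(gS_1+r_1,\ \dots,\ gS_g+r_g,\ \ \alpha+\beta+K\sum_jS_j\Big).\tag{2}$$

Let $i$ be a data coordinate and $1\le\kappa<K$. A block level is an *$(i,\kappa)$-probe* if:

- its projection to the data coordinates consists of exactly two vectors;
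- these two vectors first differ at coordinate $i$;
- a fraction $\kappa/K$ of the points of the level have $x_i=0$.

**Proposition 2 (Probes Are Common).** *Let $\mu=e^{-2}2^{-\Delta-d}=n^{-o(1)}$. For every $(i,\kappa)$, the level of a uniform point of $\{0,1\}^B$ is an $(i,\kappa)$-probe with probability at least $\mu/K$.*

*Proof.* Suppose coordinate $i$ is a digit of $S_j$. Let $v$ have ones in the less significant digits and zeros elsewhere. Then $v$ and $v+1$ first differ at $i$, where $v$ has a zero.

For each $l\ne j$, fix any $S_l$ and any $r_l\in\{1,\dots,g-1\}$. The value $gS_l+r_l$ determines this pair. Next require $gS_j+r_j=g(v+1)$, whose solutions are $(S_j,r_j)=(v,g)$ and $(v+1,0)$. Finally, require the last entry of (2) to equal
$$2K-1-\kappa+K\Big(v+\sum_{l\ne j}S_l\Big).$$
If $S_j=v$, this says $\alpha+\beta=2K-1-\kappa$, which has $\kappa$ solutions. If $S_j=v+1$, it says $\alpha+\beta=K-1-\kappa$, which has $K-\kappa$ solutions.

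We have found $(2^\Delta(g-1))^{g-1}$ distinct $(i,\kappa)$-probes, each with $K$ points. Since $2^B=(2^\Delta(g+1))^gK^2$, their total probability is
$$\Big(\frac{g-1}{g+1}\Big)^{g-1}\frac1{2^\Delta(g+1)K}\ge\frac\mu K.\qquad∎$$

Split $\{0,1\}^N$ into $J$ blocks. A *level* is a product $Y=Y^1\times\dots\times Y^J$ of block levels. The levels are the fibers of a single linear function $\Lambda:\{0,1\}^N\to\mathbb R$, obtained as a generic combination of the entries of (2) over all blocks. A *random level* is the level of a uniform point. Its $J$ factors are independent.

### 4.2 Phase 2: One Weight Vector for All Levels

For a block level $Y$ and $x\in Y$, let $q_i(x)$ be the fraction of points with $i$th coordinate zero, among the points of $Y$ that agree with $x$ before coordinate $i$. It depends only on $x_1,\dots,x_{i-1}$. For $\theta\in(0,1)^B$, define $\varphi_Y(\theta)\in Y$ one coordinate at a time by
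$$x_i=\mathbf 1[\theta_i>q_i(x)].$$
This is the Knothe–Rosenblatt map. For a level $Y$ and $\theta\in(0,1)^N$, define $\varphi_Y(\theta)$ block by block. Two properties follow directly from the definition.

- If $\theta$ is uniform, then $\varphi_Y(\theta)$ is uniform on $Y$.
- For an $(i,\kappa)$-probe, coordinate $i$ of the output is $\mathbf 1[\theta_i>\kappa/K]$. The output does not depend on $\theta_{i'}$ for any other data coordinate $i'$ of that block, because $q_{i'}\in\{0,1\}$.

We assume throughout that all coordinates of $\theta$ are irrational, as holds almost surely.

**Proposition 3 (Linear Selection).** *There are an integer $R=2^{O(\log^3n)}$, functions $\psi_Y:Y\to\{0,\dots,R\}$ that do not depend on $\theta$, and vectors $w(\theta)\in\mathbb R^N$ that do not depend on $Y$, such that $\varphi_Y(\theta)$ is the unique maximizer on $Y$ of*
$$\langle w(\theta),x\rangle+\psi_Y(x).$$

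*Proof.* Every $q_i(x)$ is a fraction with denominator at most $2^B$. These fractions cut $[0,1]$ into intervals of length at least $2^{-2B}$. Move each $\theta_i$ to the midpoint $\bar\theta_i$ of its interval. This changes no $\varphi_Y(\theta)$, and now $|\bar\theta_i-q_i(x)|\ge\gamma:=2^{-2B-1}$ always holds.

Put $W=1+4/\gamma$. On one block define
$$\sigma(x)=\sum_{i=1}^BW^{B-i}\,x_i\,(\bar\theta_i-q_i(x)).$$
Let $x^*$ be the selected point, and let another point $x$ of the block level first differ from it at $i$. The terms before $i$ agree, and term $i$ favors $x^*$ by at least $\gamma W^{B-i}$. Hence
$$\sigma(x^*)-\sigma(x)\ge W^{B-i}\Big(\gamma-\frac2{W-1}\Big)\ge\frac\gamma2.$$

Sum over the blocks and multiply by $4/\gamma$. The selected point now wins by at least $2$. The terms containing $\bar\theta$ define $\langle w(\theta),x\rangle$. The remaining terms do not depend on $\theta$, and their sum has absolute value at most $(4/\gamma)NW^B=2^{O(B^2)}$. Round this sum down and add a constant to obtain $\psi_Y$. Rounding changes each value by less than one, so the maximizer stays unique. ∎

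## 5 Phase 3: Joint Entropy of the Selections

Given levels $Y_1,\dots,Y_A$ and $I\subseteq[A]$, define
$$\mathrm{coll}(I)=\Pr_{\theta,\theta'}\big[\varphi_{Y_t}(\theta)=\varphi_{Y_t}(\theta')\text{ for all }t\in I\big],$$
where $\theta,\theta'$ are independent and uniform. This probability is a product over the blocks. Call the tuple of levels *spread* if
$$\Big(\sum_{t=1}^A|Y_t|\Big)\sum_{2\le|I|\le A_0}Q^{|I|}\,\mathrm{coll}(I)\le2^{-\sqrt n}.\tag{3}$$

**Proposition 4 (Random Levels Are Spread).** *Independent random levels $Y_1,\dots,Y_A$ are spread with probability at least $1-\exp(-n^{1-3\varepsilon/4})$.*

*Proof.* We establish three properties.

*(a) The sizes are comparable.* Each $\log|Y_t|$ is a sum of $J$ independent variables in $[0,B]$. By bounded differences, all of them are within $n^{1-\varepsilon/3}$ of their common mean, except with probability $\exp(-n^{1-2\varepsilon/3-o(1)})$. In that case
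$$\sum_t|Y_t|\le A\,2^{2n^{1-\varepsilon/3}}\min_t|Y_t|.$$

*(b) Two selections reveal much more than one.* Fix $t\ne t'$. Every block $j$ contributes a factor at most $1/|Y_t^j|$ to $\mathrm{coll}(\{t,t'\})$. Call the block *favorable* if $Y_t^j$ is a $(1,\kappa)$-probe for some $\kappa$, and $Y_{t'}^j$ is a $(2,\kappa')$-probe with $K/4\le\kappa'\le3K/4$. By Proposition 2, the blocks are favorable independently, each with probability at least $\mu^2/4$.

In a favorable block, the first selection does not depend on $\theta_2$, while the second reveals $\mathbf 1[\theta_2>\kappa'/K]$. This bit collides with probability at most $5/8$, so the factor improves to $(5/8)/|Y_t^j|$.

Except with probability $A^2\exp(-\mu^2J/32)$, every pair has at least $\mu^2J/8$ favorable blocks. Then every $I$ with $|I|\ge2$ satisfies
$$\mathrm{coll}(I)\le\frac{(5/8)^{\mu^2J/8}}{\min_t|Y_t|}=\frac{2^{-n^{1-o(1)}}}{\min_t|Y_t|}.$$

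*(c) Many selections locate $\theta$.* Fix $I$ with $|I|\ge n^{1-3\varepsilon}$. Say that $I$ *resolves* block $j$ if, for every $(i,\kappa)$, some $Y_t^j$ with $t\in I$ is an $(i,\kappa)$-probe. The blocks fail to be resolved independently, each with probability at most
$$\xi:=BK\exp(-\mu n^\varepsilon)=o(1).$$
So more than $\varepsilon J$ blocks fail with probability at most $2^J\xi^{\varepsilon J}\le2^{-J}$. Except with probability $2^{A-J}$, every such $I$ resolves at least $(1-\varepsilon)J$ blocks.

In a resolved block, a collision on $I$ forces $\lfloor K\theta_i\rfloor=\lfloor K\theta_i'\rfloor$ for every data coordinate $i$. Since $(1-\varepsilon)(1-4\varepsilon)>1-5\varepsilon$,
$$\mathrm{coll}(I)\le K^{-(1-\varepsilon)Jg\Delta}\le2^{-(1-5\varepsilon)n\log n}.$$

The three failure probabilities sum to at most $\exp(-n^{1-3\varepsilon/4})$. Suppose that all three properties hold. By (1), (a) and (b), the sets with $|I|<n^{1-3\varepsilon}$ contribute at most
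$$A\,2^{2n^{1-\varepsilon/3}}\cdot2^A\cdot2^{O(n^{1-\varepsilon}\log n)}\cdot2^{-n^{1-o(1)}}$$
to the left side of (3). By (1) and (c), the other sets contribute at most $A2^n\cdot2^A\cdot2^{-\varepsilon n\log n}$. Each contribution is below $2^{-\sqrt n-1}$. ∎

## 6 Phases 4–5: Building the List

### 6.1 Phase 4: Cells, Layers and Transversals

Write an input as $(u,y,x,z)$, where $u\in\{0,1\}^A$, $y\in\{0,1\}^m$, $x\in\{0,1\}^N$, and the remaining bits encode an integer $z\in[0,Z)$.

**Cells.** Partition the $u$-cube and the $y$-cube into radius-one balls around Hamming codes. Divide each $y$-sphere into *chunks* of $s$ points, with fewer than $s$ points left over. A *cell* is a set
$$U\times V\times\{0,1\}^N\times[0,Z),$$
where $U$ is a $u$-sphere and $V$ is a chunk.

At most a fraction $1/A+s/m$ of the pairs $(u,y)$ belong to no cell. Each such pair defines a subcube of dimension at least $n/2$. Remove these subcubes first. By Proposition 1, this costs
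$$O\Big(\Big(\frac1A+\frac sm\Big)\frac{2^n}n\Big)=o\Big(\frac{2^n}{n\log n}\Big).$$

Each cell is then a face of whatever remains. To see this, add the Hamming distances of $u$ and $y$ from the two centers, counting twice the $y$-directions outside the chunk. On the remaining points this affine function is at least $2$, with equality exactly on the cell. Therefore every $f$ satisfies
$$\mathrm{len}(f,\{0,1\}^n)\le\sum_{\text{cells }X}\mathrm{len}(f,X)+o\Big(\frac{2^n}{n\log n}\Big).\tag{4}$$

**Rows.** Fix a cell $X$. After complementing and reordering variables, its points have $u=e_t$ with $t\in[A]$, and $y=e_v$ with $v\in[s]$. A *row* is a triple $(t,x,z)$, viewed as the point $(e_t,x,z)$. We call $t$ its *address*. Each row stands for $s$ points of $X$. A function on $X$ thus assigns each row a *pattern* in $\{0,1\}^s$.

**Layers.** For an address $t$, a level $Y$ and an integer $0\le h<Z-R$, the corresponding *layer* is
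$$\{(t,\,x,\,h+\psi_Y(x)):x\in Y\}.$$
The layers are disjoint. They contain $M=(Z-R)2^N$ of the $Z2^N$ rows at each address.

**The Schedule.** At each address, order the layers by decreasing $\Lambda$ and, within a level, by decreasing $h$. Following this order, give each layer $|Y|$ consecutive slots among $1,\dots,M$.

Put $D=\lceil M/n^4\rceil$, and choose independent uniform delays $d_1,\dots,d_A\in\{0,\dots,D-1\}$. At time $\tau\in\{1,\dots,M+D\}$, the *current layer* of address $t$ is the layer that owns slot $\tau-d_t$, if there is one. A row is *alive* if it lies in a layer that is current now or at a later time.

The *transversal* $T(\tau,\theta)$ contains one row from each current layer: the row with $x=\varphi_Y(\theta)$, where $Y$ is the level of that layer.

**Proposition 5 (Transversals Are Faces).** *Every nonempty subset of $T(\tau,\theta)$ is a face of the set of rows alive at time $\tau$.*

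*Proof.* Put $\Phi(x,z)=C\Lambda(x)+\langle w(\theta),x\rangle+z$, with $C$ large. Suppose address $t$ has current layer $(Y,h)$.

Among its alive rows, those in level $Y$ have the largest $\Lambda$, so only these can maximize $\Phi$. For each $x\in Y$, the largest alive value of $z$ is $h+\psi_Y(x)$. By Proposition 3, the row of the transversal is the unique maximizer of $\Phi$ at this address.

Let $c_t$ be this maximum if $t$ occurs in the chosen subset, and let $c_t>\max\Phi$ otherwise. On the alive rows, $\Phi(x,z)-\sum_tc_tu_t$ is nonpositive and vanishes exactly on the subset. ∎

**Good Times.** Call $\tau$ *good* if $D\le\tau\le M$ and the $A$ current levels are spread. Otherwise call it *bad*.

For $D\le\tau\le M$, every address has a current layer, and the current levels are independent. Each equals a given $Y$ with probability at most
$$\frac{(Z-R)|Y|}D\le n^4\,\frac{|Y|}{2^N}.$$
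Their joint law is thus at most $n^{4A}$ times the law in Proposition 4. Such a time is bad with probability at most $n^{4A}\exp(-n^{1-3\varepsilon/4})\le n^{-4}$. Hence
$$\mathbb E[\text{number of bad times}]=O(M/n^4).\tag{5}$$

### 6.2 Phase 5: Planting and Comparison

**Proposition 6 (Cost of a Cell).** *If the rows of a cell $X$ receive independent uniform patterns from $\mathcal C$, the resulting function $f$ satisfies*
$$\mathbb E\,\mathrm{len}(f,X)\le(1+o(1))\frac{|X|}{A_0s}.$$

*Proof.* We first group rows into disjoint *bundles*, without reference to their patterns. We then give a short list for any function whose pattern is constant on each bundle. Finally, we compare this planted model with independent patterns.

**Step 1: Forming bundles.** Put $\ell=\lceil\log^2n\rceil$. At each time $\tau$, run $n^4\ell$ trials in succession. A trial draws a fresh uniform $\theta$. Independently, it is declared *closing* with probability $n^{-4}$.

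At a bad time, the trial does nothing. At a good time, call the trial *heavy* if at least $A_0$ rows of $T(\tau,\theta)$ are not yet in a bundle, and proceed as follows.

- If it is heavy and not closing, the $A_0$ such rows with the smallest addresses form a new bundle.
- If it is closing and not heavy, all such rows form a new bundle, possibly empty. We call this trial *successful*.
- Otherwise nothing happens.

There are at most $AM/A_0$ trials of the first kind, because bundles are disjoint. The expected number of closing trials is $\ell(M+D)$.

**Step 2: Few rows are missed.** Call a row *exceptional* if it lies in the transversal of no successful trial. This can happen in three ways.

*The row lies in no layer.* There are $AR2^N$ such rows.

*The row lies in a layer, but in the transversal of no closing trial.* Its layer is current during $n^4\ell|Y|$ trials. Each of them is closing and selects the row with probability $n^{-4}/|Y|$. So this case has probability at most $e^{-\ell}$.

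*The row lies in the transversal of an unsuccessful closing trial.* By (5), the expected number of closing trials at bad times is $O(\ell M/n^4)$. At good times, the closing coin is independent of whether the trial is heavy. Therefore
$$\mathbb E[\#\text{heavy and closing}]=\frac{n^{-4}}{1-n^{-4}}\,\mathbb E[\#\text{heavy and not closing}]\le\frac{2AM}{n^4A_0}.$$
Each unsuccessful trial accounts for at most $A$ rows.

Since $sA\le n^2$ and $R/Z\le2^{-\sqrt n/2}$, these estimates give
$$s\cdot\mathbb E[\text{number of exceptional rows}]=o(M).\tag{6}$$

**Step 3: A list for the planted function.** Give each bundle one independent uniform pattern from $\mathcal C$, shared by its rows. Give every other row an independent uniform pattern. Call the resulting function $f^*$.

Begin the list with one rule for each point of each exceptional row. Then go through the trials in order.

- When a nonempty bundle with pattern $p$ is formed, add a rule with label $1$. Among the points of alive rows, it captures exactly the points of the bundle with $p_v=1$.
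- If the trial is successful, next add a rule with label $0$. Among the points of alive rows, it captures exactly the points of the whole transversal.

Both tests exist by Proposition 5. For the first, take an affine function $F$ that vanishes on the bundle and is negative on the other alive rows, and use $CF+\langle p,y\rangle\ge1$ with $C$ large.

Every nonexceptional row is captured in full while its layer is current. So at each time, all uncaptured points lie in alive rows, and at the end none remain.

The rules with label $1$ are correct by construction. When a rule with label $0$ is added, every row of its transversal is already in a bundle. The ones of those rows have therefore been captured, and this rule is also correct. By (6),
$$\mathbb E\,\mathrm{len}(f^*,X)\le\frac{AM}{A_0}+2\ell(M+D)+o(M)=(1+o(1))\frac{AM}{A_0}.\tag{7}$$

**Step 4: Removing the planting.** Number the trials in order. Define $f_j$ by giving shared patterns only to the bundles from the first $j$ trials, and independent patterns to all other rows. Then $f_0$ has the law of $f$, and the last $f_j$ has the law of $f^*$.

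To compare $f_{j-1}$ with $f_j$, condition on the delays and the first $j-1$ trials. If trial $j$ occurs at a bad time, the two laws agree. Otherwise, let $\Omega$ be the set of unbundled rows in the current layers, so that $|\Omega|\le\sum_t|Y_t|$.

The patterns outside $\Omega$ have the same law in both models. They are independent of trial $j$ and of the patterns on $\Omega$. Condition on them as well. The list size is now a function $G$ of the patterns on $\Omega$.

Under $f_{j-1}$, these patterns are uniform on $\mathcal C^\Omega$. Let $P\subseteq\Omega$ be the bundle formed by trial $j$, with $P=\emptyset$ if there is none. Under $f_j$, the patterns have density
$$\rho=\mathbb E_P\Big[Q^{(|P|-1)_+}\,\mathbf 1\{\text{all rows of }P\text{ have the same pattern}\}\Big]$$
with respect to the uniform law. The moments of $\rho$ and $G$ below refer to that uniform law.

Let $P'$ be an independent copy of $P$. If $P$ and $P'$ are disjoint, their two events are independent. If they meet, both events hold exactly when the pattern is constant on $P\cup P'$. Thus
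$$\mathbb E\rho=1,\qquad\mathbb E\rho^2=\mathbb E_{P,P'}\,Q^{(|P\cap P'|-1)_+}.$$
If $I$ is the set of addresses of $P\cap P'$, then $|I|\le A_0$ and the two transversals agree on $I$. Consequently
$$\operatorname{Var}\rho\le\sum_{2\le|I|\le A_0}Q^{|I|}\,\mathrm{coll}(I).$$

By Proposition 1, changing one pattern changes $G$ by at most $s$. So $\operatorname{Var}G\le s^2\sum_t|Y_t|$. Cauchy–Schwarz and (3) now give
$$|\mathbb E[\rho G]-\mathbb EG|\le\sqrt{\operatorname{Var}\rho\cdot\operatorname{Var}G}\le s\,2^{-\sqrt n/2}.$$

Summing over all $n^4\ell(M+D)$ trials shows that $\mathbb E\,\mathrm{len}(f,X)$ and $\mathbb E\,\mathrm{len}(f^*,X)$ differ by $o(M)$. The proposition follows from (7) and $AMs\le|X|$. ∎

### 6.3 The Upper Bound in Theorem 1

Fix a minimum-weight representative of each coset of $\mathcal C$. Given a uniform $f$, add to the pattern of each row of each cell the representative of its coset. The resulting function $\tilde f$ differs from $f$ on at most $\delta2^n$ points. Its patterns are independent and uniform in $\mathcal C$. Applying (4) and Proposition 6 to $\tilde f$ gives
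$$\mathbb E\,\mathrm{List}_\delta(f)\le\Big(\frac{1-H(\delta)}{1-7\varepsilon}+o(1)\Big)\frac{2^n}{n\log n}.$$

Choose $\varepsilon$ so that the fraction in parentheses is below $1-H(\delta)+\eta/2$. By Proposition 1 and bounded differences, $\mathrm{List}_\delta(f)$ exceeds its mean by $2^n/n^2$ with probability at most $\exp(-2\cdot2^n/n^4)$. This proves the upper bound. ∎

## 7 The Matching Lower Bound

We use Chow's argument [6] in the following form. Let $S$ be the set of points of a finite set $X$ that satisfy $\langle w,x\rangle\ge b$. Suppose $S'\subseteq X$ has the same cardinality and the same vector sum as $S$. Then
$$\sum_{x\in S\setminus S'}(\langle w,x\rangle-b)=\sum_{x\in S'\setminus S}(\langle w,x\rangle-b).$$
The left side is nonnegative, while every term on the right is negative. Hence $S'\subseteq S$, and so $S'=S$.

**Theorem 2 (Growth Function on the Cube).** *For every $X\subseteq\{0,1\}^n$, trees of size at most $k$ compute at most*
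$$(8e)^k\,\big(1+|X|/k\big)^{(n+1)k}$$
*functions on $X$.*

*Proof.* By adding leaves that no point reaches, assume that there are exactly $k$ leaves. Record the shape of the tree and the leaf labels. For each leaf $i$, also record the number $m_i$ and the vector sum of the points of $X$ that reach it.

These data give the number and sum of the points reaching every node. By Chow's argument they determine the split at the root, and then every split by induction. So they determine the function.

There are at most $4^k$ shapes, $2^k$ labelings, and $\binom{|X|+k}k\le(e(1+|X|/k))^k$ choices of the $m_i$. Given these, the number of choices of the sums is at most
$$\prod_i(m_i+1)^n\le(1+|X|/k)^{nk},$$
by the inequality of arithmetic and geometric means. ∎

*Proof of the lower bound in Theorem 1.* We may assume $\eta<1-H(\delta)$. Take $X=\{0,1\}^n$ and $k=\lfloor(1-H(\delta)-\eta)2^n/(n\log n)\rfloor$. Then $\log(1+2^n/k)=(1+o(1))\log n$, so Theorem 2 gives at most $2^{(1-H(\delta)-\eta+o(1))2^n}$ functions.

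Each of them is within distance $\delta2^n$ of at most $2^{H(\delta)2^n}$ functions. Therefore
$$\Pr[\mathrm{Tree}_\delta(f)\le k]\le2^{-(\eta-o(1))2^n}.$$
This and the failure probability in Section 6.3 sum to at most $\exp(-2^n/n^4)$, which completes the proof of Theorem 1. ∎

## 8 Discussion

### 8.1 Boolean Inputs and Real Inputs

On $\mathbb R^n$ with $n\ge4$, unions of $k$ halfspaces already have VC dimension $\Theta(nk\log k)$ [9]. On the cube, the logarithmic factor cannot exceed about $\log n$.

**Corollary 1 (VC Dimension).** *As $n\to\infty$, uniformly in $k$, trees of size $k$ on $\{0,1\}^n$ have VC dimension at most $(1+o(1))nk\log n$. For some $k=(1+o(1))2^n/(n\log n)$, lists attain this bound within a factor $2+o(1)$.*

*Proof.* If $X$ is shattered, Theorem 2 shows that $a=|X|/k$ satisfies $a\le\log(8e)+(n+1)\log(1+a)$. Hence $a\le(1+o(1))n\log n$.

For the second claim, Theorem 1 gives such a $k$ for which lists compute more than half of all functions. By the Sauer–Shelah lemma, a class on $2^n$ points with VC dimension below $2^{n-1}$ has at most $\sum_{i<2^{n-1}}\binom{2^n}i$ members, which is less than half of all functions. So the VC dimension is at least $2^{n-1}$. ∎

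### 8.2 Why Both Labels Are Needed

A union of halfspaces is a list in which only the last rule has label $0$. This restriction changes the order of growth.

**Proposition 7 (Unions and Intersections).** *For almost every $f$, no halfspace that contains at least $5n$ cube points is monochromatic. Consequently, writing $f$ as a union or an intersection of halfspaces requires at least $2^n/(11n)$ of them.*

*Proof.* By perturbing and shifting a halfspace, it suffices to consider cuts with exactly $5n$ points. After one of $2^n$ complementations of variables, such a cut has the form $\langle w,x\rangle\le b$ with $w\ge0$.

Let $I$ consist of the $\lceil4\sqrt n\rceil$ coordinates of smallest weight. No point of the cut has two ones outside $I$. Otherwise the cut would contain all $\binom{|I|}2>5n$ vectors with exactly two ones, both in $I$. So the coordinate sums outside $I$ total at most $5n$.

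By Chow's argument, the number of cuts is at most
$$2^n\,(n(5n+1))^{|I|}\binom{6n}n\le2^{(1+6H(1/6)+o(1))n}\le2^{4.91n}.$$
Each is monochromatic with probability $2^{1-5n}$, which proves the first claim. The second follows because almost every $f$ takes each value $(1/2+o(1))2^n$ times. ∎

| Model | Size for almost all functions |
|---|---|
| Union or intersection of halfspaces | at least $2^n/(11n)$ |
| Perceptron list | $(1+o(1))\,2^n/(n\log n)$ |
| Perceptron tree | $(1+o(1))\,2^n/(n\log n)$ |
| List or tree with error $\delta$ | $(1-H(\delta)+o(1))\,2^n/(n\log n)$ |

## 9 Future Work

- **The hardest function.** Theorem 1 concerns almost all functions. For every function, this paper gives only the classical $O(2^n/n)$ bound. Does the constant in Theorem 1 also hold in the worst case?
- **Efficient training.** The comparison in Phase 5 proves existence. Can a list of asymptotically optimal size be found in time polynomial in the length of the truth table?

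## 10 Conclusion

When fitting random labels on the Boolean cube, an optimal perceptron tree stores $(1+o(1))\,n\log_2n$ bits per test, at every fixed error rate below one half. The limit is set by the coordinate sums of the leaves, and a decision list already attains it.
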